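\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Symmetry groups of log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the groups of linear symmetries of all log-concave measures on $\R^\infty$.
Such a measure is, in a unique way, the product of a Gaussian measure and at most countably many prime measures.
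The symmetry group of a prime measure is locally compact and acts by a subrepresentation of a multiple of its regular representation. Conversely, every second countable locally compact group occurs.
It follows that invariant log-concave random eigenfunctions and conformally invariant log-concave fields are Gaussian.
We also describe the exchangeable log-concave arrays and their optimal transportation.
In finite dimensions, if all orbits of the symmetry group on the sphere have dimension at least $d$, then every one-dimensional marginal of an isotropic log-concave measure is within $3/\sqrt d$ of the normal law.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a Borel probability measure on $\R^\infty$. It is called log-concave if each of its finite-dimensional projections has a density $e^{-V}$, with $V$ convex, on some affine subspace. Measures on $\R^n$ are regarded as a special case. Let $H=H(\mu)$ be the closed linear span in $L^2(\mu)$ of the centered coordinates $x_i-\int x_i\,d\mu$. A \emph{symmetry} of $\mu$ is an orthogonal operator $g$ on $H$ such that $gu$ and $u$ have the same law for every $u\in H$. By the Cram\'er--Wold theorem, $g$ then preserves joint laws. Every invertible continuous linear transformation of $\R^\infty$ preserving $\mu$ induces a symmetry. The symmetries form a closed subgroup $\Aut(\mu)$ of the orthogonal group $O(H)$ with the strong topology. Isomorphisms between two measures are defined in the same way.

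A closed subspace $E\subset H$ is a \emph{factor} if $E$ and $E^\perp$ are independent families of random variables. A factor is \emph{Gaussian} if all its elements are Gaussian. It is \emph{prime} if it is not Gaussian and contains no factors other than $0$ and itself. The measure $\mu$ is prime if $H$ is prime.

We write $\E$ for expectation, $H^{\otimes k}$ for the Hilbert tensor power, $\Sym(I)$ for the group of all permutations of a set $I$, and $W_2$ for the quadratic Kantorovich distance. Locally compact groups are assumed second countable, $dg$ is a left Haar measure, and $L^2(G)$ carries the left regular representation.

The paper deals with two questions.

\begin{problem}\label{p1}{\bf Symmetry groups.}
Which topological groups have the form $\Aut(\mu)$ with $\mu$ log-concave, and how do they act on $H$?
\end{problem}

\begin{problem}\label{p2}{\bf Invariant measures.}
When does invariance under a given group force a log-concave measure to be a product measure or a Gaussian measure?
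\end{problem}

Both are suggested by the work of Kolesnikov and Zaev on optimal transportation of measures invariant under a linear group \cite{KZ1}, \cite{KZ2}. They found in \cite{KZ1} that an exchangeable uniformly log-concave measure must be a countable power, and gave an example showing that log-concavity alone is not enough. Their argument uses the Caffarelli contraction theorem and the Hewitt--Savage law, so it needs both uniform convexity and the permutation group. The classical representation theorems (see \cite{Kallenberg}) also treat one group at a time. We show that for log-concave measures a single structure theorem covers all groups.

Sections 2--4 solve Problem \ref{p1}. The answer (Theorem \ref{main}) is that the groups $\Aut(\mu)$ are exactly the at most countable products
\begin{equation}\label{form}
O(H_0)\times\prod_\alpha\bigl(G_\alpha^{I_\alpha}\rtimes\Sym(I_\alpha)\bigr),
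\qquad G_\alpha\ \text{locally compact}.
\end{equation}
Here $H_0$ is the largest Gaussian factor, $\alpha$ runs over the isomorphism types of prime factors, $I_\alpha$ is the at most countable set of prime factors of type $\alpha$, and $G_\alpha$ is the symmetry group of one of them. That factor embeds in $L^2(G_\alpha)\otimes l^2$ as a representation. Thus a symmetry group which is not locally compact can only come from Gaussian variables or from infinitely many independent parts. The analytic input is the cumulant estimate from the recent proof of the Kannan--Lov\'asz--Simonovits conjecture by Bizeul, Klartag and Lehec \cite{BKL}.

Section 5 turns to Problem \ref{p2}. We prove that invariant log-concave random eigenfunctions on Euclidean spaces, hyperbolic spaces and trees are Gaussian, and so are conformally invariant log-concave fields. We then find all exchangeable log-concave arrays and compute their exchangeable optimal transportation. For sequences this shows that the example in \cite{KZ1}, an i.i.d.\ sequence plus a common random shift, is the general case.

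Section 6 gives a quantitative counterpart in $\R^n$, proved by a different method. Klartag's central limit theorem \cite{Klartag} says that most marginals of a log-concave measure are nearly Gaussian. We show that \emph{all} of them are, with the optimal rate $d^{-1/2}$, once all nonzero orbits of the symmetry group have dimension at least $d$.

\section{Cumulants and prime factorization}

Linear images and weak limits of log-concave measures are log-concave \cite{Borell}. Hence every finite family in $H$ has a log-concave joint law. This law has exponential moments and is determined by the cumulants
$$
\kappa_m(u_1,\dots,u_m)=\partial_{t_1}\cdots\partial_{t_m}\log\E e^{t_1u_1+\dots+t_mu_m}\big|_{t=0},
$$
which are symmetric multilinear forms on $H$. Pairwise orthogonal subspaces are jointly independent if and only if all their mixed cumulants of order $m\ge3$ vanish.

\begin{theorem}\label{bkl}{\bf (Cumulant estimate, \cite{BKL}).}
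There is a universal constant $K$ with the following property. If $(e_1,\dots,e_n)$ is a log-concave random vector which is isotropic (centered, with identity covariance), $u$ is a linear combination of the $e_i$, and $k\ge1$, then
$$
\sum_{i_1,\dots,i_k}\kappa_{k+1}(u,e_{i_1},\dots,e_{i_k})^2\le K^k(k!)^2\,\E u^2 .
$$
\end{theorem}

We only need that the bound does not depend on $n$. Applying it to the finite-dimensional subspaces of $H$, we obtain bounded operators
$$
T_k\colon H\to H^{\otimes k},\qquad
\ip{T_ku}{v_1\otimes\dots\otimes v_k}=\kappa_{k+1}(u,v_1,\dots,v_k),\qquad k\ge2.
$$
Symmetries preserve cumulants, so
\begin{equation}\label{inter}
T_kg=g^{\otimes k}T_k,\qquad g\in\Aut(\mu).
\end{equation}
For $u\in H$ and $k\ge2$ define an operator $S_k(u)$ on $H$ by
$$
S_k(u)v=T_k^*(u^{\otimes(k-1)}\otimes v).
$$
Then $\ip{S_k(u)v}{w}=\kappa_{k+1}(u,\dots,u,v,w)=\ip{T_ku}{u^{\otimes(k-2)}\otimes v\otimes w}$. Hence $S_k(u)$ is self-adjoint and Hilbert--Schmidt. Set
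$$
H_0=\bigcap_{k\ge2}\ker T_k .
$$
By polarization, $H_0$ is the common kernel of the operators $S_k(u)$.

\begin{lemma}\label{factor}
For a closed subspace $E$ with orthogonal projection $P$ the following are equivalent:
\begin{itemize}
\item[1)] $E$ is a factor;
\item[2)] $\kappa_m(v,w,\cdot,\dots,\cdot)=0$ for all $v\in E$, $w\in E^\perp$, $m\ge3$;
\item[3)] $E$ is invariant under all $S_k(u)$.
\end{itemize}
In this case $\kappa_m(Pv,w,\dots)=\kappa_m(v,Pw,\dots)$ for all $v,w\in H$.
\end{lemma}

\begin{proof}
By multilinearity, 2) says that the mixed cumulants of $E$ and $E^\perp$ vanish, which is 1). Polarization shows that 2) and 3) are equivalent. By 2), both sides of the last identity equal $\kappa_m(Pv,Pw,\dots)$.
\end{proof}

In particular, intersections and closed sums of factors are factors, and so is every closed subspace of $H_0$. In finite dimensions the next theorem is known without log-concavity (Gutch and Theis \cite{GT}), and the use of cumulant matrices to detect independent subspaces is standard in independent component analysis. In infinite dimensions the existence of prime factors comes from the compactness of $S_k(u)$.

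\begin{theorem}\label{decomp}
The space $H_0$ is the largest Gaussian factor. The prime factors $E_i$ form an at most countable family,
$$
H=H_0\oplus\bigoplus_iE_i,
$$
and the summands are jointly independent. This is the only orthogonal decomposition of $H$ into a Gaussian factor and prime factors.
\end{theorem}

\begin{proof}
The factor $H_0$ is Gaussian, because its cumulants of order at least three vanish. If $v$ belongs to a Gaussian factor with projection $P$, then $\kappa_{k+1}(v,w_1,\dots,w_k)=\kappa_{k+1}(v,Pw_1,\dots,Pw_k)=0$ for $k\ge 2$, so $v\in H_0$. The projection onto any factor $E$ commutes with all $S_k(u)$ and therefore preserves $H_0$. Thus $E=(E\cap H_0)\oplus(E\cap H_0^\perp)$. It follows that the prime factors are exactly the minimal nonzero factors contained in $H_0^\perp$.

Let $P,Q$ be the projections onto two factors in $H_0^\perp$. By Lemma \ref{factor}, for $m\ge3$,
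$$
\kappa_m(PQu,v,w,\dots)=\kappa_m(u,Pv,Qw,\dots)=\kappa_m(QPu,v,w,\dots).
$$
Hence $(PQ-QP)u\in H_0\cap H_0^\perp=0$. So $P$ and $Q$ commute, and distinct prime factors are orthogonal. Since $H$ is separable, there are at most countably many.

We claim that every nonzero factor $E\subset H_0^\perp$ contains a prime factor. Some $S_k(u)$ is nonzero on $E$. Its restriction to $E$ has a nonzero eigenvalue with a finite-dimensional eigenspace $N$. The projections onto the factors contained in $E$ preserve $N$ and commute with each other, so they have a common eigenvector $a\in N$. Let $F\subset E$ be the intersection of all factors containing $a$. If $F'\subset F$ is a factor, then $a\in F'$ or $a\in F\ominus F'$. Accordingly $F'=F$ or $F'=0$, and $F$ is prime.

By the claim, the factor $H_0^\perp\ominus\bigoplus_iE_i$ is zero. Joint independence follows from Lemma \ref{factor}. In any other decomposition the Gaussian summand lies in $H_0$ and the remaining summands are among the $E_i$, which gives uniqueness.
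\end{proof}

A prime factor is the space $H$ of a prime log-concave measure, namely the joint law of its orthonormal basis. A symmetry of $\mu$ preserves $H_0$ and permutes the prime factors. Conversely, by independence, any orthogonal operator on $H_0$ and any family of isomorphisms $E_i\to E_{\sigma(i)}$, with $\sigma$ a permutation, together define a symmetry. We obtain the following.

\begin{corollary}\label{wreath}
As a topological group, $\Aut(\mu)=O(H_0)\times\prod_\alpha(G_\alpha^{I_\alpha}\rtimes\Sym(I_\alpha))$, where the $I_\alpha$ are the isomorphism classes of prime factors and $G_\alpha$ is the symmetry group of a member of $I_\alpha$.
\end{corollary}

\section{Local compactness and the regular representation}

The main point of this section is that (\ref{inter}) passes to weak limits. The resulting decay of matrix coefficients resembles the Howe--Moore theorem \cite{HM}, but here nothing is known about the group in advance.

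\begin{theorem}\label{lc}
Let $\mu$ be a prime log-concave measure and $G=\Aut(\mu)$. Every limit of elements of $G$ in the weak operator topology belongs to $G\cup\{0\}$. The group $G$ is locally compact, and all matrix coefficients $g\mapsto\ip{gu}{v}$ vanish at infinity on $G$.
\end{theorem}

\begin{proof}
Let $g_n\to P$ weakly. Then $g_n^{-1}\to P^*$ weakly. Testing on elementary tensors shows that $g_n^{\otimes k}\to P^{\otimes k}$ weakly as well. So (\ref{inter}) holds with $g$ replaced by $P$ or by $P^*$, and hence for the positive contraction $Q=P^*P$. In terms of cumulants,
\begin{equation}\label{Q}
\kappa_{k+1}(Qu,v_1,\dots,v_k)=\kappa_{k+1}(u,Qv_1,\dots,Qv_k),\qquad k\ge2 .
\end{equation}
The powers $Q^m$ converge strongly to the orthogonal projection $R$ onto $\ker(I-Q)$, so (\ref{Q}) also holds for $R$. By Lemma \ref{factor}, the range of $R$ is a factor. Since $\mu$ is prime, $R=I$ or $R=0$.

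If $R=I$, then $P$ is an isometry. Suppose that $R=0$. Apply (\ref{Q}) first with $u$ and then with $v$ as the distinguished argument:
\begin{align*}
\kappa_{k+1}(Qu,v,w_1,\dots,w_{k-1})&=\kappa_{k+1}(u,Qv,Qw_1,\dots,Qw_{k-1})\\
&=\kappa_{k+1}(Qu,v,Q^2w_1,\dots,Q^2w_{k-1}).
\end{align*}
By iteration we may replace $Q^2$ by $Q^{2m}$, which tends strongly to zero. As $k-1\ge1$, the left-hand side vanishes. Thus $Qu\in H_0=0$ for all $u$, and $P=0$.

The same alternative holds for $P^*$. So a nonzero $P$ is orthogonal. The weak and strong topologies agree on $O(H)$, whence $P\in G$.

The set of contractions of $H$ is compact and metrizable in the weak topology, and we have shown that $G\cup\{0\}$ is closed in it. Therefore its open subset $G$ is locally compact and second countable. For $\varepsilon>0$ the set $\{g:|\ip{gu}{v}|\ge\varepsilon\}$ is closed in $G\cup\{0\}$ and does not contain $0$, so it is a compact subset of $G$.
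\end{proof}

Next we improve decay with no rate to square integrability. That tensor powers turn $L^p$ coefficients into $L^2$ coefficients is a familiar device (see \cite{CHH}). The additional observation is that the eigenvectors of $S_k(u)$ are images of arbitrarily high tensor powers, at a cost which is only exponential. For $\Gamma=\mathbb Z$ the result is close to the spectral theorem behind Host's work on pairwise independent joinings \cite{Host}.

\begin{theorem}\label{reg}
Let a locally compact group $\Gamma$ act continuously on $H$ by symmetries of a log-concave measure, with matrix coefficients vanishing at infinity. Then the vectors $a\in H_0^\perp$ for which there is a constant $C_a$ with
\begin{equation}\label{bessel}
\int_\Gamma\ip{ga}{b}^2\,dg\le C_a|b|^2\qquad\text{for all } b\in H
\end{equation}
are dense in $H_0^\perp$. The representation on $H_0^\perp$ is contained in $L^2(\Gamma)\otimes l^2$.
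\end{theorem}

\begin{proof}
Let $u,a$ be unit vectors with $S_k(u)a=\lambda a$, $\lambda\ne0$. Put
$$
c_u(g)=\ip{gu}{u},\qquad L=\|T_k\|/|\lambda|,\qquad w_m=u^{\otimes m(k-1)}\otimes a .
$$
Define $A_0=I$ and $A_{m+1}=\lambda^{-1}T_k^*(I^{\otimes(k-1)}\otimes A_m)$. By (\ref{inter}), the operator $A_m\colon H^{\otimes(m(k-1)+1)}\to H$ intertwines the actions of $\Gamma$. By induction $A_mw_m=a$ and $\|A_m\|\le L^m$. Thus
\begin{equation}\label{lift}
\ip{ga}{b}=\ip{gw_m}{A_m^*b},\qquad |\ip{gw_m}{hw_m}|\le|c_u(g^{-1}h)|^m .
\end{equation}

\emph{Step 1: the function $g\mapsto\ip{ga}{b}$ belongs to $L^3(\Gamma)$ for every unit vector $b$.}
Choose $\varepsilon\in(0,1)$ with $L^8\le1/\varepsilon$. The set $C=\{g:|c_u(g)|\ge\varepsilon\}$ is compact and symmetric. Call $g_1,\dots,g_N$ separated if $g_i^{-1}g_j\notin C$ for $i\ne j$. For such a family let $m\ge0$ be the least integer with $\varepsilon^m\le1/N$. Then $L^{2m}\le\varepsilon^{-m/4}\le(N/\varepsilon)^{1/4}$. By (\ref{lift}), the Gram matrix of the vectors $g_iw_m$ has norm at most $1+N\varepsilon^m\le2$. Hence
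$$
\sum_{i=1}^N\ip{g_ia}{b}^2\le2|A_m^*b|^2\le2(N/\varepsilon)^{1/4}.
$$
Consequently a separated family in the set $\{g:|\ip{ga}{b}|>s\}$ has at most $2^{4/3}\varepsilon^{-1/3}s^{-8/3}$ elements. For a maximal family the translates $g_iC$ cover this set, so its Haar measure is $O(s^{-8/3})$. The coefficient is bounded and $8/3<3$, which proves the assertion.

Let $D$ be the linear span of all the vectors $a$ above, as $k,u,\lambda$ vary. The operators $S_k(u)$ are compact and self-adjoint with common kernel $H_0$, so $D$ is a dense subspace of $H_0^\perp$. By Step 1, $c_u\in L^3(\Gamma)$ for every $u\in D$.

\emph{Step 2: if $u\in D$, then $a$ satisfies (\ref{bessel}).}
The kernel $|c_u(g^{-1}h)|^3$ is symmetric in $g,h$, and its integral in $h$ equals $B=\|c_u\|_{L^3}^3$. By (\ref{lift}) and the Schur test,
$$
\Bigl|\int f(g)\,gw_3\,dg\Bigr|^2\le B\int f^2\,dg,\qquad f\in C_c(\Gamma).
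$$
By duality, $\int\ip{gw_3}{z}^2dg\le B|z|^2$ for all $z$. Taking $z=A_3^*b$ gives (\ref{bessel}).

The operator $S_k(u)$ is continuous and homogeneous in $u$ and depends only on the projection of $u$ to $H_0^\perp$. So the operators $S_k(u)$ with unit $u\in D$ still have common kernel $H_0$. Therefore the vectors from Step 2 span a dense subspace of $H_0^\perp$. Condition (\ref{bessel}) is preserved by linear combinations, and the first statement follows.

Choose a sequence $a_j$ of vectors satisfying (\ref{bessel}) which is dense in $H_0^\perp$. For sufficiently small $t_j>0$, the map $b\mapsto(g\mapsto t_j\ip{ga_j}{b})_j$ is a bounded injective intertwining operator $H_0^\perp\to L^2(\Gamma)\otimes l^2$. The isometric part of its polar decomposition is the required embedding.
\end{proof}

\begin{remark}
Log-concavity cannot be dropped. Multiply a standard Gaussian sequence by an independent nonconstant bounded positive variable. The resulting measure is prime, since the squares of nonzero orthogonal elements of $H$ are positively correlated. Its symmetry group is all of $O(H)$.
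\end{remark}

\section{Prime measures with a prescribed group}

We now show that Theorem \ref{lc} is the only restriction on the group. An analogous realization theorem for isometry groups of proper metric spaces is due to Malicki and Solecki \cite{MS}. Our measure is a weakly coupled Gibbs measure of sine-Gordon type, built by the usual contraction argument for the Langevin equation. Its symmetries can be computed because the entropy of its shifts has a L\'evy--Khintchine form.

For a log-concave $\mu$ and $\ell\in H^*$ let $\cE(\ell)$ be the supremum, over finite orthonormal families $(u_i)$ in $H$, of the relative entropy of the law of $(u_i+\ell(u_i))$ with respect to the law of $(u_i)$. If the latter has density $e^{-V}$ and $y=(\ell(u_i))$, this entropy equals $\int(V(x+y)-V(x))e^{-V(x)}dx$. Hence $\cE$ is convex and lower semicontinuous. It is invariant under symmetries. If $P$ is the projection onto a factor, additivity of relative entropy gives
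\begin{equation}\label{add}
\cE(\ell)=\cE(\ell\circ P)+\cE(\ell\circ(I-P)).
\end{equation}

\begin{theorem}\label{real}
For every locally compact group $G$ there are uncountably many non-isomorphic prime log-concave measures $\mu$ with $\Aut(\mu)\cong G$.
\end{theorem}

\begin{proof}
\emph{Step 1: a rigid family of orbits.}
Choose a continuous function $f>0$ on $G$ which attains its maximum only at the identity, such that $\|f\|_{L^2}=1$ and both $f(g)$ and $f(g^{-1})$ are integrable. A rapidly convergent series of compactly supported functions will do. The vector $f\in L^2(G)$ has trivial stabilizer. Let $\cH_1$ be the closed span of $Gf$, and let $G$ act diagonally on $\cH=\cH_1\oplus\cH_1$. Fix $r\in(0,1]$ and a dense sequence $g_1=e,g_2,\dots$ in $G$. Put
$$
f_0=r(f,0),\qquad f_j=r2^{-j}(f,g_jf)\quad(j\ge1),\qquad \cO=\bigcup_{j\ge0}Gf_j .
$$
The norms $|f_j|\le r$ are distinct. Each orbit $Gf_j$ is closed, since the coefficients of the regular representation vanish at infinity. Any two vectors of $\cO$ have positive inner product, and the linear span $D$ of $\cO$ is dense in $\cH$.

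An orthogonal operator $B$ on $\cH$ which preserves each orbit $Gf_j$ belongs to $G$. Indeed, $B=B_1\oplus B_2$ because $B$ preserves $Gf_0$. After multiplication by an element of $G$ we may assume $B_1f=f$. Since $f$ has trivial stabilizer, $Bf_j\in Gf_j$ forces $B_2g_jf=g_jf$ for all $j\ge1$, so $B_2=I$. Finally, $B$ preserves $G(f,f)$, so $B_1=I$.

For nonnegative $F,w\in L^2(G)$ we have $\int\ip{gF}{w}dg=\int F(g^{-1})dg\int w\,dg$. Hence $\sup_{w\in\cO}\int\ip{gf_j}{w}dg<\infty$ for each $j$. Let $\rho$ be the sum of the images of $dg$ under the maps $g\mapsto gf_j$, taken with positive weights so small that
\begin{equation}\label{small}
\sup_{w\in\cO}\int\ip{v}{w}\,\rho(dv)\le\tfrac14 .
\end{equation}
The measure $\rho$ is $G$-invariant, and $\int\ip{v}{h}^2\rho(dv)\le|h|^2/4$ by the Schur test.

\emph{Step 2: the measure.}
Let $Z_t(h)$, $t\in\R$, $h\in\cH$, be the centered Gaussian process with covariance $e^{-|t-s|}\ip{h}{h'}$. Let $U(x)=-\cos(x+\pi/4)$, and consider the equation
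\begin{equation}\label{lang}
X_t(h)=Z_t(h)-\int_{-\infty}^te^{s-t}\int U'(X_s(v))\ip{v}{h}\,\rho(dv)\,ds .
\end{equation}
By (\ref{small}), the right-hand side is a contraction on the space of bounded Borel maps from $\R\times\cO$ to $L^2$ with the supremum norm. So there is a unique solution, and (\ref{lang}) extends it linearly to $h\in D$. The Picard iterates show that it is adapted to $Z$ and jointly stationary with $Z$, and that the law of $X=X_0$ is $G$-invariant.

To approximate $X$, take compact sets $\Lambda_n\uparrow\cO$ of finite measure and numbers $\delta_n>0$ with $\delta_n(1+\rho(\Lambda_n))\le1/(4n)$. Take Borel maps $q_n\colon\cO\to\cO\cup\{0\}$ with finite range such that $q_n=0$ outside $\Lambda_n$ and $|q_nv-v|\le\delta_n$ on $\Lambda_n$. Then $\int\ip{q_nv}{w}\rho(dv)\le1/2$ for $w\in\cO$. Moreover, for $h\in D$ and $w\in\cO$,
\begin{equation}\label{qn}
\int|\ip{q_nv-v}{h}|\,\rho(dv)\to0,\qquad
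\int|\ip{q_nv}{q_nw}-\ip{v}{w}|\,\rho(dv)\to0 .
\end{equation}
Let $X^n_t$ solve (\ref{lang}) with $v$ replaced by $q_nv$ in the integrand, and put $X^n=X^n_0$. On any finite-dimensional subspace containing the range of $q_n$, this is a stationary solution of the Langevin equation with potential
$$
V_n(x)=\tfrac12|x|^2+\int_{\Lambda_n}U(\ip{x}{q_nv})\,\rho(dv).
$$
The Schur test gives $\frac12I\le D^2V_n\le\frac32I$. So on such a subspace $X^n$ has a log-concave density proportional to $e^{-V_n}$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, $\frac23|h|^2\le\Var X^n(h)\le2|h|^2$.

The functions $e_n(w)=\|X^n(q_nw)-X(w)\|_{L^2}$ are uniformly bounded on $\cO$. By stationarity and (\ref{qn}),
$$
e_n(w)\le o(1)+\int e_n(v)\ip{v}{w}\,\rho(dv).
$$
By Fatou's lemma and (\ref{small}), the function $\bar e=\limsup e_n$ satisfies $\sup\bar e\le\frac14\sup\bar e$, so $\bar e=0$. It follows that $X^n(h)\to X(h)$ in $L^2$ for all $h\in D$. Thus $X$ is log-concave and satisfies the same variance bounds.

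Let $\mu$ be the joint law of the variables $X(h)$, with $h$ in a countable dense subset of $D$. The map $h\mapsto X(h)-\E X(h)$ extends to a bounded invertible operator $J\colon\cH\to H(\mu)$. Through $J$, the group $G$ acts faithfully and continuously by symmetries.

\emph{Step 3: the entropy of shifts.}
Every functional in $H^*$ has the form $\ell_h(Jk)=\ip{k}{h}$ with $h\in\cH$. For $h\in D$ set
$$
R_h=X(h)+\tfrac12|h|^2+\int\bigl[U(X(v)+\ip{v}{h})-U(X(v))\bigr]\rho(dv),
$$
and define $R^n_h$ in the same way from $X^n$ and $q_nv$. For a bounded continuous function $F$ of finitely many variables $X^n(k)$, $k\in D$, a change of variables gives
$$
\E F(X^n-\ip{\cdot}{h})=\E\bigl[F(X^n)e^{-R_h^n}\bigr].
$$
By Step 2 and (\ref{qn}), $R_h^n\to R_h$ in $L^2$. The differences $R_h^n-Z_0(h)$ are uniformly bounded, so the identity passes to the limit. Relative entropy is the supremum of the relative entropies of finite-dimensional projections, and therefore $\cE(\ell_h)=\E R_h$. By (\ref{lang}), $\E X(h)=-\int\E U'(X(v))\ip{v}{h}\rho(dv)$. We conclude that $\cE(\ell_h)=\psi(h)$ for $h\in D$, where
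$$
\psi(h)=\tfrac12|h|^2+\int\Bigl[a(v)\bigl(1-\cos\ip{v}{h}\bigr)+b(v)\bigl(\sin\ip{v}{h}-\ip{v}{h}\bigr)\Bigr]\rho(dv),
$$
$a(v)=\E\cos(X(v)+\pi/4)$ and $b(v)=\E\sin(X(v)+\pi/4)$. Since $|X(v)-Z_0(v)|\le1/4$ and $|v|\le1$, both $a$ and $b$ are at least $(2e)^{-1/2}-1/4>0$.

The function $\psi$ is continuous on $\cH$. Lower semicontinuity gives $\cE(\ell_h)\le\psi(h)$ for all $h$. So the convex function $h\mapsto\cE(\ell_h)$ is locally bounded, hence continuous, and it equals $\psi$ everywhere.

The even part of $\psi$ is $\frac12|h|^2+\varphi(h)$, where $\varphi(h)=\int(1-\cos\ip{v}{h})\,m(dv)$ and $m$ is the symmetrization of $a\rho$ under $v\mapsto-v$. It determines the norm of $\cH$, because $\varphi(th)/t^2\to0$ as $t\to\infty$. It also determines $m$ on $\cH\setminus\{0\}$, because for each $k$ the function
$$
h\mapsto\tfrac12\bigl(\varphi(h+k)+\varphi(h-k)\bigr)-\varphi(h)
$$
is the Fourier transform of the finite symmetric measure $(1-\cos\ip{v}{k})\,m(dv)$. The odd part of $\psi$ is negative at $f_0$. Hence $-I$ is not a symmetry, and $\mu$ is not Gaussian.

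\emph{Step 4: conclusion.}
Let $JBJ^{-1}$ be a symmetry. Then $\psi\circ B^*=\psi$, so $B$ is orthogonal and preserves $m$. Therefore $B$ preserves the set $Gf_j\cup(-Gf_j)$, which is the support of the restriction of $m$ to the sphere of radius $|f_j|$. Inner products on $\cO$ are positive, so one of the operators $\pm B$ preserves every orbit $Gf_j$. By Step 1, that operator belongs to $G$. Since $-I$ is not a symmetry, $B\in G$. Thus $G\to\Aut(\mu)$ is a continuous bijective homomorphism of Polish groups, hence a topological isomorphism.

Let $JPJ^{-1}$ be the projection onto a factor. By (\ref{add}), $\psi=\psi\circ P^*+\psi\circ(I-P^*)$. Comparing quadratic parts, we see that the idempotent $P$ is an orthogonal projection. Comparing the measures, we see that $\cO\subset\operatorname{ran}P\cup\ker P$. No two vectors of $\cO$ are orthogonal and $\cO$ has dense span, so $P=0$ or $P=I$. Hence $\mu$ is prime.

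Finally, $r$ is the largest norm of a vector in the support of $m$. It is therefore an isomorphism invariant of $\mu$.
\end{proof}

We can now answer Problem \ref{p1}.

\begin{theorem}\label{main}{\bf (Classification of symmetry groups).}
A topological group is the symmetry group of a log-concave measure on $\R^\infty$ if and only if it has the form (\ref{form}), with $H_0$ separable and all index sets at most countable. It is the symmetry group of a prime log-concave measure if and only if it is locally compact. For a prime measure with symmetry group $G$, the representation on $H$ is contained in $L^2(G)\otimes l^2$.
\end{theorem}

\begin{proof}
Necessity follows from Corollary \ref{wreath} and Theorem \ref{lc}, and the last statement from Theorems \ref{lc} and \ref{reg}. Conversely, Theorem \ref{real} provides pairwise non-isomorphic prime measures $\mu_\alpha$ with $\Aut(\mu_\alpha)=G_\alpha$. Take the product of the powers $\mu_\alpha^{I_\alpha}$ and a standard Gaussian measure of dimension $\dim H_0$. By Theorem \ref{decomp} and Corollary \ref{wreath}, its symmetry group is (\ref{form}).
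\end{proof}

\section{Invariant measures and exchangeable transportation}

We begin with three situations in which invariance forces Gaussianity.

\begin{corollary}\label{large}
Let a connected topological group $\Gamma$ act continuously by symmetries of a log-concave measure. Assume that every continuous homomorphism from $\Gamma$ to a locally compact group is trivial. Then the orthogonal complement of the space of $\Gamma$-fixed vectors is a Gaussian factor.
\end{corollary}

\begin{proof}
Let $u\neq0$ belong to a prime factor $E$. Distinct prime factors are orthogonal, so the stabilizer of $E$ contains the open set $\{g:\ip{gu}{u}\ne0\}$. By connectedness the stabilizer is $\Gamma$. By Theorem \ref{lc}, $\Gamma$ acts trivially on $E$. Thus all vectors of $H_0^\perp$ are fixed.
\end{proof}

This applies to every continuous representation of $SO(\infty)=\bigcup_nSO(n)$. Indeed, a connected locally compact group is a projective limit of Lie groups by the Gleason--Yamabe theorem, and a given Lie group receives no nontrivial continuous homomorphism from $SO(n)$ for large $n$.

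In the next corollary $M$ is the Euclidean or hyperbolic space of dimension at least two, or the regular tree of degree $q\ge3$. We denote by $\Gamma$ its isometry group and by $\Delta\le0$ its Laplacian (on the tree, the adjacency operator minus $q$). A random field is called log-concave if its finite-dimensional laws are. Compare the theorem of Backhausz and Szegedy \cite{BS}, where Gaussianity of eigenvector processes on the tree is derived from entropy inequalities.

\begin{corollary}\label{waves}
Let $(X_p)_{p\in M}$ be a mean square continuous log-concave field with $\Gamma$-invariant law. Assume that $\Delta X=-\lambda X$ in the weak sense, where $\lambda>0$, and $\lambda<2q$ in the case of the tree. Then $X$ is Gaussian.
\end{corollary}

\begin{proof}
For every square integrable variable $a$, the function $f_a(p)=\E[aX_p]$ solves $\Delta f_a=-\lambda f_a$. The mean of $X$ is a constant solution, so it is zero. The closed span $H$ of the $X_p$ is separable, and the preceding results apply to it. Fix $o\in M$. The covariance $\E[X_oX_p]$ is a radial solution, hence a multiple of the spherical function, which tends to zero at infinity for the stated values of $\lambda$. So the matrix coefficients of $\Gamma$ on $H$ vanish at infinity.

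If $H\ne H_0$, Theorem \ref{reg} gives a vector $a\ne0$ satisfying (\ref{bessel}). Since $f_a(g^{-1}o)=\ip{ga}{X_o}$ and $\Gamma$ is unimodular, $f_a$ is a nonzero element of $L^2(M)$. But the Laplacian of $M$ has no square integrable eigenfunctions.
\end{proof}

\begin{corollary}\label{conf}
Let $0<\delta<n$, and let $X\colon C^\infty(S^n)\to L^2$ be a continuous linear map with log-concave finite-dimensional laws. Assume that $X$ is conformally invariant with scaling dimension $\delta$: for every M\"obius transformation $g$, the field $\phi\mapsto X(|g'|^{n-\delta}\phi\circ g)$ has the law of $X$. Then $X$ is Gaussian.
\end{corollary}

\begin{proof}
Put $s=n-\delta$. For $p$ in the Poincar\'e ball of dimension $n+1$, let $\phi_p(\xi)=(1-|p|^2)^s|p-\xi|^{-2s}$. These powers of the Poisson kernel satisfy $|g'|^s\phi_{gp}\circ g=\phi_p$ and $\Delta_p\phi_p=-s\delta\,\phi_p$. By Corollary \ref{waves}, the field $X(\phi_p)$ is Gaussian.

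It remains to check that the $\phi_p$ span a dense subspace of $C^\infty(S^n)$. For $|\omega|=1$, the Taylor coefficients of $|t\omega-\xi|^{-2s}$ in $t$ are the Gegenbauer polynomials $C^s_m(\ip{\omega}{\xi})$, which have degree exactly $m$. So a distribution annihilating all $\phi_p$ annihilates all polynomials and is zero.
\end{proof}

We return to the setting of \cite{KZ1}, extended from sequences to arrays. Fix $k\ge1$ and let $e$ run over the $k$-element subsets of $\mathbb N$. An array $(X_e)$ is exchangeable if its law is invariant under finite permutations of $\mathbb N$.

Every square integrable exchangeable array has a linear decomposition of Hoeffding type. Write $\E X_eX_{e'}=c(|e\cap e'|)$. For $|B|\le k$, let $X_B$ be the $L^2$-limit of $N^{-1}\sum_{i\le N}X_{B\cup F_i}$, where the $F_i$ are disjoint subsets of $\mathbb N\setminus B$ of size $k-|B|$. Computing second moments shows that the limit exists, does not depend on the $F_i$, and satisfies $\E X_BX_{B'}=c(|B\cap B'|)$. Put
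\begin{equation}\label{hoeff}
\xi_A=\sum_{B\subset A}(-1)^{|A\setminus B|}X_B,\qquad\text{so that}\qquad X_e=\sum_{A\subset e}\xi_A .
\end{equation}
The $\xi_A$ are orthogonal: if $i\in A\setminus A'$, the terms of $\E\xi_A\xi_{A'}$ coming from $B$ and $B\cup\{i\}$ cancel. They are centered for $A\neq\emptyset$, and the law $m_j$ of $\xi_A$ depends only on $j=|A|$.

The Aldous--Hoover theorem (see \cite{Kallenberg}) represents $X_e$ as a measurable function of independent variables indexed by the subsets of $e$. In the log-concave case this function is a sum.

\begin{theorem}\label{arrays}
A square integrable exchangeable array is log-concave if and only if the variables $\xi_A$ in (\ref{hoeff}) are jointly independent and log-concave.
\end{theorem}

\begin{proof}
Sufficiency is clear. Let the array be log-concave. We may assume it centered, and then all $\xi_A$ lie in $H$. Suppose that $\kappa_{m+1}(\xi_{A_0},\dots,\xi_{A_m})=t\ne0$, where $m\ge2$ and the sets are not all equal. After reordering, there is $i\in A_1\setminus A_0$. For $j\notin A_0\cup\dots\cup A_m$, let $g_j$ be the transposition of $i$ and $j$. It fixes $\xi_{A_0}$. The infinitely many tensors $\xi_{g_jA_1}\otimes\dots\otimes\xi_{g_jA_m}$ are orthogonal, have equal norms, and all have inner product $t$ with $T_m\xi_{A_0}$. This contradicts Bessel's inequality. So all mixed cumulants vanish.
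\end{proof}

For $k=1$ we get $X_i=\xi_\emptyset+\xi_i$. Under uniform log-concavity $\Var(X_1+\dots+X_n)=O(n)$, so $\xi_\emptyset$ is constant, and we recover the theorem of \cite{KZ1}.

\begin{corollary}
Let $\mu,\nu$ be the laws of exchangeable log-concave arrays with component laws $m_j$ and $m_j'$. The minimum of $\int(x_e-y_e)^2d\pi$ over exchangeable couplings $\pi$ of $\mu$ and $\nu$ equals
$$
\sum_{j=0}^k\binom kjW_2^2(m_j,m_j').
$$
Assume that $m_j'$ is a Dirac measure whenever $m_j$ is. Then the minimizer is unique and is given by the exchangeable mapping
$$
T(x)_e=\sum_{A\subset e}t_{|A|}(\xi_A(x)),
$$
where $t_j$ is the monotone mapping of $m_j$ onto $m_j'$.
\end{corollary}

\begin{proof}
Under an exchangeable $\pi$ the array $x-y$ is exchangeable, with components $\xi_A(x)-\xi_A(y)$. By orthogonality, the cost equals $\sum_{A\subset e}\int(\xi_A(x)-\xi_A(y))^2d\pi$. This is at least the stated value, with equality exactly when each pair $(\xi_A(x),\xi_A(y))$ is coupled monotonically. By Theorem \ref{arrays}, independent monotone couplings of these pairs give a coupling of $\mu$ and $\nu$. A log-concave measure on $\R$ is either Dirac or absolutely continuous. So under the last assumption equality forces $\xi_A(y)=t_{|A|}(\xi_A(x))$ for every $A$.
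\end{proof}

\section{Finite-dimensional estimates}

Corollary \ref{large} suggests that a large connected group of symmetries makes a log-concave measure on $\R^n$ nearly Gaussian in every direction. For the full group $O(n)$, bounds of this kind were obtained by E.~Meckes and M.~Meckes \cite{MM}, using a form of Stein's method based on small rotations. For a smaller group, small rotations produce an additional first order term which we cannot control in general. It is harmless in the extremal directions, so we can argue by a maximum principle.

We use the sharp form of the thin shell theorem of Klartag and Lehec \cite{KL}.

\begin{theorem}\label{shell}{\bf (Chen and Klartag, \cite{CK}).}
Every isotropic log-concave random vector $Y$ in $\R^d$ satisfies $\E(|Y|^2-d)^2\le8d$.
\end{theorem}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{clt}
Let $X$ be an isotropic log-concave random vector in $\R^n$ whose law is invariant under a closed subgroup $G\subset O(n)$. Assume that every orbit of $G$ on the unit sphere has dimension at least $d\ge1$. Then for every unit vector $\theta$ and every $s\in\R$
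$$
\bigl|\mathbb P(\ip{X}{\theta}\le s)-\Phi(s)\bigr|\le\frac{\pi^{3/4}}{\sqrt d}<\frac3{\sqrt d}.
$$
\end{theorem}

\begin{proof}
Write $X_\theta=\ip{X}{\theta}$. Fix $s$, and for $t>0$ set
$$
\sigma_t=\sqrt{1-e^{-2t}},\qquad F_t(x)=\Phi\Bigl(\frac{s-e^{-t}x}{\sigma_t}\Bigr),\qquad u(t,\theta)=\E F_t(X_\theta).
$$
By Mehler's formula, $\partial_tF_t=F_t''-xF_t'$. The function $u$ is smooth. It tends to $\mathbb P(X_\theta\le s)$ as $t\to0$, and to $\Phi(s)$, uniformly in $\theta$, as $t\to\infty$.

Let $\theta$ be a critical point of $u(t,\cdot)$ on the sphere. Then
$$
\E[F_t'(X_\theta)X]=c\,\theta,\qquad c=\E[X_\theta F_t'(X_\theta)].
$$
Choose $A_1,\dots,A_d$ in the Lie algebra of $G$ such that the vectors $v_i=A_i\theta$ are orthonormal. The function $r\mapsto u(t,e^{rA_i}\theta)$ is constant. Its second derivative at zero is
$$
0=\E[F_t''(X_\theta)X_{v_i}^2]+c\ip{\theta}{A_i^2\theta}=\E[F_t''(X_\theta)X_{v_i}^2]-c .
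$$
The vector $Y=(X_{v_1},\dots,X_{v_d})$ is isotropic and log-concave. Averaging over $i$ gives
$$
\partial_tu(t,\theta)=\E F_t''(X_\theta)-c=\E\bigl[F_t''(X_\theta)\,(1-|Y|^2/d)\bigr].
$$
A log-concave density on $\R$ with unit variance is bounded by one \cite[Lemma 5.5]{LV}. Hence
$$
\E F_t''(X_\theta)^2\le\int F_t''(x)^2dx=\frac{e^{-3t}}{4\sqrt\pi\,\sigma_t^3}.
$$
By the Cauchy--Schwarz inequality and Theorem \ref{shell}, at every critical point
$$
|\partial_tu(t,\theta)|\le\beta(t):=\sqrt{\frac2d}\;\pi^{-1/4}e^{-3t/2}\sigma_t^{-3/2}.
$$

The function $M(t)=\max_\theta u(t,\theta)$ is locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $M'(t)=\partial_tu(t,\theta)$ for any maximizing $\theta$. Thus $|M'|\le\beta$ almost everywhere, and $M(t)\le\Phi(s)+\int_0^\infty\beta$. The substitution $y=e^{-2t}$ gives
$$
\int_0^\infty\beta\,dt=\frac{\pi^{-1/4}}{\sqrt{2d}}\int_0^1y^{-1/4}(1-y)^{-3/4}dy=\frac{\pi^{3/4}}{\sqrt d}.
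$$
Letting $t\to0$ proves the upper bound. The lower bound follows in the same way from $\min_\theta u(t,\theta)$.
\end{proof}

\begin{remark}
Let $SO(N)$, $N\ge5$, act orthogonally on $\R^n$ without nonzero fixed vectors. On a nonzero orbit of dimension $m$ it acts by isometries with finite kernel, so $N(N-1)/2\le m(m+1)/2$ and $m\ge N-1$. An invariant log-concave density is centered and is made isotropic by a linear map commuting with the group. Hence all its standardized one-dimensional marginals are within $3/\sqrt{N-1}$ of the normal law. The bound does not depend on the representation. For instance, it holds for the unit ball of any rotation invariant norm on the spherical harmonics of any positive degree.
\end{remark}

\begin{remark}
The order $d^{-1/2}$ cannot be improved. Let $W=\sum_{j=1}^{N+1}z_jz_j^T$, where the $z_j$ are independent standard Gaussian vectors in $\R^N$. This Wishart matrix has density proportional to $e^{-\Tr W/2}$ on the positive cone, so it is log-concave. Its traceless part is invariant under conjugation by $SO(N)$ and is isotropic after scaling, and Theorem \ref{clt} applies with $d=N-1$. The marginal $W_{11}-N^{-1}\Tr W$ is a sum of $N+1$ i.i.d.\ variables whose skewness tends to $\sqrt8$. By the Edgeworth expansion, its standardized law is at distance of order $N^{-1/2}$ from the normal law.
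\end{remark}

\begin{thebibliography}{99}

\bibitem{BS} \'A.~Backhausz, B.~Szegedy, On the almost eigenvectors of random regular graphs, Ann. Probab. 47 (2019), 1677--1725.

\bibitem{BKL} P.~Bizeul, B.~Klartag, J.~Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{Borell} C.~Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239--252.

\bibitem{CK} Y.~Chen, B.~Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307.

\bibitem{CHH} M.~Cowling, U.~Haagerup, R.~Howe, Almost $L^2$ matrix coefficients, J. Reine Angew. Math. 387 (1988), 97--110.

\bibitem{GT} H.~W.~Gutch, F.~J.~Theis, Uniqueness of linear factorizations into independent subspaces, J. Multivariate Anal. 112 (2012), 48--62.

\bibitem{Host} B.~Host, Mixing of all orders and pairwise independent joinings of systems with singular spectrum, Israel J. Math. 76 (1991), 289--298.

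\bibitem{HM} R.~Howe, C.~C.~Moore, Asymptotic properties of unitary representations, J. Funct. Anal. 32 (1979), 72--96.

\bibitem{Kallenberg} O.~Kallenberg, Probabilistic symmetries and invariance principles, Springer, 2005.

\bibitem{Klartag} B.~Klartag, A central limit theorem for convex sets, Invent. Math. 168 (2007), 91--131.

\bibitem{KL} B.~Klartag, J.~Lehec, Thin-shell bounds via parallel coupling, arXiv:2507.15495.

\bibitem{KZ1} A.~V.~Kolesnikov, D.~A.~Zaev, Exchangeable optimal transportation and log-concavity, arXiv:1511.09025.

\bibitem{KZ2} A.~V.~Kolesnikov, D.~A.~Zaev, Optimal transportation of processes with infinite Kantorovich distance. Independence and symmetry, arXiv:1303.7255.

\bibitem{LV} L.~Lov\'asz, S.~Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307--358.

\bibitem{MS} M.~Malicki, S.~Solecki, Isometry groups of separable metric spaces, Math. Proc. Cambridge Philos. Soc. 146 (2009), 67--81.

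\bibitem{MM} E.~S.~Meckes, M.~W.~Meckes, The central limit problem for random vectors with symmetries, J. Theoret. Probab. 20 (2007), 697--720.

\end{thebibliography}

\end{document}
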